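# Tight bounds for the Vaidya walk on spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Vaidya walk mixes in $\mathcal O(m^{1/2}n^{3/2})$ steps from a warm start on a polytope in $\mathbb R^n$ with $m$ constraints. Its inventors asked whether its advantage over the Dikin walk persists for linear matrix inequalities. We answer this question with matching bounds. Consider an inequality of order $m$ with diagonal blocks of order at most $b$, and let $b_*=\min\{b,n\}$. We prove that the walk mixes in $\mathcal O(b_*^{1/2}m^{1/2}n^{3/2})$ steps from a warm start, and that this is the worst-case order whenever $n\ge400$ and $m\ge28n$. In this range, with unrestricted blocks, the rate is $m^{1/2}n^2$, whereas the Dikin walk can need order $mn^2$ steps. Thus the polytope bound fails by a factor $\sqrt n$, although the speed-up is larger than for polytopes. The lower bound does not depend on the step size. For each weight on the logarithmic barrier, we give one instance that is hard for every reversible chain that draws its direction from the Vaidya ellipsoid, however it chooses the length of its move.

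## 1 Introduction

Interior point methods attach an ellipsoid to each point of a convex set, and these ellipsoids can be used to propose the moves of a random walk. The resulting samplers are affine invariant, so the set need not be rounded first. For a polytope in $\mathbb R^n$ with $m$ constraints, the logarithmic barrier gives the Dikin walk, which mixes in $\mathcal O(mn)$ steps from a warm start [KN12]. Chen, Dwivedi, Wainwright and Yu [CDWY17] used the volumetric-logarithmic barrier [Vai89] to define the Vaidya walk, and reduced the bound to $\mathcal O(m^{1/2}n^{3/2})$.

In optimization, the gain from this barrier extends to spectrahedra, the sets defined by a linear matrix inequality (LMI). The barrier parameter is the same as for polytopes, with the order of the LMI in the role of $m$ [Ans00]. Section 5.2 of [CDWY17] asks whether sampling from spectrahedra can also be accelerated. It also asks for lower bounds, and suggests that the hypercube might be the worst case.

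We show that sampling, unlike the barrier parameter, depends on the block structure of the LMI. For $n\ge400$, $m\ge28n$ and blocks of order at most $b$, the worst-case warm-start mixing time of the optimally tuned Vaidya walk has order
$$\sqrt{\min\{b,n\}}\;m^{1/2}n^{3/2}.$$
No logarithmic factors are lost. The upper bound holds for all $m$ and $n$, and to our knowledge it is the first bound of order $m^{1/2}n^2$ for a barrier walk on general spectrahedra.

The lower bound cannot be avoided by position-dependent step sizes, by a different reversible filter, or by a reversible search along the proposed line. Its main ingredient is the intersection of a cube with a ball. We choose the radius so that the faces of the cube dilute the leverage of the ball constraint. The walk then gives the ball too little weight, and the curvature of the ball forces short moves.

Section 2 fixes the setting and reviews earlier work. Section 3 states the results and describes the hard instance. The proofs are in Section 4, with the matrix calculus deferred to two appendices. Section 5 lists what remains open.

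**Notation:** The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $|v|$ for the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The median of $j$ numbers is the $\lceil j/2\rceil$-th smallest.

## 2 Background and problem setting

### 2.1 Markov chains and mixing times

Let $\Pi$ be the uniform distribution on a convex body $\mathcal K$. A distribution $\mu_0$ is $M$-warm if $\mu_0\le M\Pi$. For a transition kernel $\mathcal Q$ started from $\mu_0$, set
$$k_{\rm mix}(\delta)=\min\{k:\|\mu_0\mathcal Q^k-\Pi\|_{\rm TV}\le\delta\}.$$
The kernel is reversible if one step $(X,X')$ from $X\sim\Pi$ has the same law as $(X',X)$.

### 2.2 Sampling from spectrahedra

Let $A_0,\dots,A_n$ be symmetric $m\times m$ matrices, put $\mathcal A(x)=\sum_{j=1}^nx_jA_j$, and let
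$$\mathcal K=\{x\in\mathbb R^n:S_x:=A_0+\mathcal A(x)\succeq0\}.$$
We assume throughout that $\mathcal K$ is bounded and that $S_x\succ0$ on its interior. The LMI has *block size at most $b$* if the $A_j$ share a block-diagonal pattern with blocks of order at most $b$. Polytopes correspond to $b=1$, and $b=m$ is no restriction. We write $b_*=\min\{b,n\}$.

A *frame* at $x\in\operatorname{int}\mathcal K$ is a matrix $R$ with $RS_xR^\top=I$. Given a frame, put $\hat v=R\mathcal A(v)R^\top$. The barrier $F_x=-\log\det S_x$ satisfies $v^\top\nabla^2F_xv=\|\hat v\|_F^2$. Let $E_1,\dots,E_n$ be an orthonormal basis of $\{\hat v:v\in\mathbb R^n\}$. For a weight $\beta\ge0$, define the *leverage matrix* and the *local norm* by
$$\Sigma_x=\sum_{j=1}^nE_j^2,\qquad \|v\|_x^2=v^\top V_xv=\operatorname{tr}\big((\Sigma_x+\beta I)\hat v^2\big).\tag{1}$$
The matrix $\Sigma_x$ has trace $n$ and does not depend on the basis. A change of frame conjugates $\hat v$ and $\Sigma_x$ by the same orthogonal matrix, so $V_x$ is well defined.

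For polytopes, $\Sigma_x$ is the diagonal matrix of leverage scores, and $\beta=n/m$ gives the matrix $V_x$ of [CDWY17]. In general, the Hessian of $\frac12\log\det\nabla^2F_x+\beta F_x$ lies between $V_x$ and $3V_x$ [Ans00].

**Earlier work.** Narayanan's analysis [Nar16] gives $\mathcal O(mn^2)$ steps for the Dikin walk on spectrahedra, as recorded in [CDWY17]. That walk is studied further in [SZ26a]. Gu et al. [GKM+24] state a bound $\widetilde{\mathcal O}(mn)$ for a Dikin walk with approximate Hessians. A gap in the acceptance analysis of that paper is noted in [Koo26, Lu26], and Corollary 1 below shows that the Dikin walk itself satisfies no such bound.

Other metrics give $\widetilde{\mathcal O}(n^2)$ steps on polytopes [CK26, Lu26, SZ26a] and on the positive semidefinite cone truncated by linear inequalities [CK26]. A different method uses $\widetilde{\mathcal O}(m)$ iterations on polytopes [GSTY26]. These bounds do not cover general LMIs.

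| Random walk | Upper bound, polytopes | Upper bound, spectrahedra | Lower bound (this paper) |
|---|---|---|---|
| Dikin walk | $mn$ [KN12] | $mn^2$ [Nar16] | $b_*mn$ |
| Vaidya walk | $m^{1/2}n^{3/2}$ [CDWY17] | $b_*^{1/2}m^{1/2}n^{3/2}$ (this paper) | $b_*^{1/2}m^{1/2}n^{3/2}$ |

**Table 1.** Worst-case mixing times from a warm start, up to constants. The lower bounds assume $n\ge400$ and $m\ge28n$.

We borrow several devices. Pairing coordinates that force short steps with a slow coordinate is standard in lower bounds for Metropolized chains [LST21]. Restricting a reversible chain to moves that are monotone for a function is familiar when the function is the target density [SR09]. In the upper bound, we pair opposite proposals as in [KN12], use moving orthonormal bases as in [Koo26], and control Taylor remainders by a Grönwall argument as in [CK26].

## 3 Vaidya walk and its mixing time

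### 3.1 Vaidya walk and line walks

The walk $\mathrm{VW}(\beta,\eta)$ stays at $x$ with probability $1/2$. Otherwise it draws $z$ from $\mathcal P_x=\mathcal N(x,\eta^2V_x^{-1})$, whose density we denote by $p_x$. If $z\in\operatorname{int}\mathcal K$, it moves to $z$ with probability $\min\{1,p_z(x)/p_x(z)\}$. The Dikin walk uses $\nabla^2F_x$ in place of $V_x$. Direct computation of either matrix takes $\mathcal O(nm^3+n^2m^2)$ operations.

Our lower bound concerns a larger class of chains.

**Definition.** A *$(\beta,L)$-line walk* is a reversible chain on $\operatorname{int}\mathcal K$ whose step from $x$ has the form $x+\eta\zeta$, where
$$\zeta\sim\mathcal N(0,\Lambda_x),\qquad V_x^{-1}\preceq\Lambda_x\preceq LV_x^{-1}.$$
The real number $\eta$ may depend on $x$, on $\zeta$ and on further randomness.

Rejections correspond to $\eta=0$, and any scalar factor in $\Lambda_x$ can be absorbed into $\eta$. The class with $L=1$ contains every $\mathrm{VW}(\beta,\eta)$, its version with uniform proposals in the ellipsoid, and Metropolized hit-and-run with these directions. Taking $L=3$ allows the exact Hessian of the barrier.

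### 3.2 Bounds on mixing time

**Theorem 1.** *Let $n\ge400$, $m\ge28n$, $b\ge1$ and $\beta\ge0$. There are a spectrahedron in $\mathbb R^n$, given by an LMI of order $m$ and block size at most $b$, and a $4$-warm start from which every $(\beta,L)$-line walk satisfies*
$$k_{\rm mix}(1/4)\ \ge\ \frac c{L^2}\,mn\sqrt{b_*\min\Big\{\beta+\frac nm,\ b_*\Big\}}\ \ge\ \frac c{L^2}\,b_*^{1/2}m^{1/2}n^{3/2}.$$

The next result shows that the plain Vaidya walk attains this bound.

**Theorem 2.** *Consider any LMI as in Section 2.2 and any $\beta>0$. Let*
$$\theta\ge\min\Big\{\sqrt{b_*/\beta},\ \sup_x\|\Sigma_x\|/\beta\Big\},\qquad\eta=\frac1{100\sqrt{n\theta}}.\tag{2}$$
*For every $M$-warm $\mu_0$ and $\delta\in(0,1)$, the kernel $\mathcal Q$ of $\mathrm{VW}(\beta,\eta)$ satisfies*
$$\|\mu_0\mathcal Q^k-\Pi\|_{\rm TV}\le\delta\qquad\text{for all }k\ge Cn\theta(n+\beta m)\log(\sqrt M/\delta).$$
*In particular, $\beta=n/m$ and $\theta=\sqrt{b_*m/n}$ give the bound $Cb_*^{1/2}m^{1/2}n^{3/2}\log(\sqrt M/\delta)$.*

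The theorems are proved in Sections 4.4 and 4.5. To combine them, define
$$T_\beta=\sup_{\rm LMI}\ \inf_{\eta>0}\ \sup_{\mu_0}\ k_{\rm mix}(1/4)$$
for $\mathrm{VW}(\beta,\eta)$. The suprema range over LMIs with parameters $(m,n,b)$ and over $4$-warm starts. Define $T_{\rm Dikin}$ in the same way.

**Corollary 1.** *For $n\ge400$ and $m\ge28n$,*
$$\inf_{\beta\ge0}T_\beta\asymp T_{n/m}\asymp b_*^{1/2}m^{1/2}n^{3/2},\qquad T_{\rm Dikin}\ge c\,b_*mn.$$
*Moreover, $T_\beta\asymp mn\sqrt{b_*\min\{\beta,b_*\}}$ for every $\beta\ge n/m$.*

*Proof.* Lemma 3 below gives $\|\Sigma_x\|\le b_*$. So Theorem 2 applies with $\theta=\min\{\sqrt{b_*/\beta},b_*/\beta\}$, and the Dikin walk is a $(b_*,2)$-line walk. Theorem 1 supplies the lower bounds. □

**Remark.** For $b=1$, the hard instance is a box. So a suitably described hypercube is a worst case for the Vaidya walk among polytopes, but not among spectrahedra. The description matters. If all facets of the cube are repeated equally often, then $\|\Sigma_x\|\le2n/m$. Theorem 2 with $\beta=n/m$ and $\theta=2$ then gives $\mathcal O(n^2)$ steps for every $m$.

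### 3.3 The hard spectrahedron

Let $d=\min\{b-1,\lfloor n/400\rfloor\}$ if this number is at least $20$, and let $d=1$ otherwise. Then $b_*/8000\le d\le b_*$. Set
$$N=\Big\lfloor\frac n{2d}\Big\rfloor,\quad q=\Big\lfloor\frac m{2n}\Big\rfloor,\quad\bar\beta=\min\Big\{\max\Big\{\beta,\frac1q\Big\},d\Big\},\quad\sigma=\sqrt{d\bar\beta},\quad\bar s=\frac d{q\sigma}.$$
These choices satisfy
$$N\ge200,\qquad n/4\le Nd\le n/2,\qquad\bar\beta\le\sigma\le d,\qquad\bar\beta q\bar s=\sigma.\tag{3}$$
The body $\mathcal K$ is the product of $N$ copies of a *curved factor* and one *slow factor*.

**The curved factor.** Let $\varphi(\tau)$ be the volume of $\{u\in[-1,1]^d:|u|^2\le\tau\}$. By continuity, we can choose $\tau>\bar s$ with
$$\varphi(\tau-\bar s)=\varphi(\tau)/2.\tag{4}$$
The factor is described by $q$ copies of each constraint $\pm u_i\le1$, together with the ball constraint
$$\begin{pmatrix}\tau&u^\top\\u&I_d\end{pmatrix}\succeq0.\tag{5}$$
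Thus $\bar s$ is the median of the slack $s=\tau-|u|^2$ under the uniform distribution. When $d=1$, a fixed congruence turns (5) into the two linear constraints $\pm u\le\sqrt\tau$, without changing $V_x$. So the block size is at most $b$ in all cases.

**The slow factor.** Let $n'=n-Nd-1\ge n/3$. The variables are $w_0,\dots,w_{n'}$. For each $i\ge1$, we impose the six constraints
$$\pm w_i\le1,\qquad\pm w_i\pm w_0\le3.$$
So far we have used at most $n(q+1)+6n\le3m/4$ rows. Each remaining row is $w_0\le1$ or $-w_0\le1$, and both occur. As a set, this factor is the cube $[-1,1]^{n'+1}$.

Different factors use different variables and different blocks of the LMI. Hence $V_x$ is block diagonal, and its blocks are the matrices (1) of the factors.

## 4 Analysis

We first give one general tool for each bound and state the auxiliary results. We then prove the two theorems, followed by the lemmas.

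### 4.1 General methods to bound mixing time

For distinct $x,y\in\operatorname{int}\mathcal K$, let $e,e'$ be the endpoints of the chord through them, in the order $e,x,y,e'$. The cross-ratio is
$$d_{\mathcal K}(x,y)=\frac{|e-e'|\,|x-y|}{|e-x|\,|e'-y|}.$$
The first lemma is a standard consequence of [LS93, Lov99]; see Lemma 1 of [CDWY17].

**Lemma 1.** *Let $\mathcal T$ be a reversible kernel and $\rho,\Delta\in(0,1)$. Suppose that $\|\mathcal T_x-\mathcal T_y\|_{\rm TV}\le1-\rho$ whenever $d_{\mathcal K}(x,y)<\Delta$. Then the lazy kernel $\mathcal Q=(I+\mathcal T)/2$ satisfies $\|\mu_0\mathcal Q^k-\Pi\|_{\rm TV}\le\sqrt M\exp(-ck\rho^2\Delta^2)$ for every $M$-warm $\mu_0$.*

For the lower bound, it suffices to study the moves that do not increase a function of our choice.

**Lemma 2.** *Let $(X,X')$ be one stationary step of a reversible chain. Suppose that $g(X)$ is uniform on $[-1,1]$, and let $\mu_0=\Pi(\cdot\mid g\ge1/2)$. Then $\mu_0$ is $4$-warm, and for every measurable real function $f$,*
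$$k_{\rm mix}(1/4)\ge\frac1{128\,\mathcal E},\qquad\text{where }\ \mathcal E=\mathbb E\big[(g(X')-g(X))^2\,\mathbf 1\{f(X')\le f(X)\}\big].$$

### 4.2 Some auxiliary results

Let $v_1,\dots,v_n$ be orthonormal for $\|\cdot\|_x$. Put $B_j=\hat v_j$ and $\Theta_x=\sum_jB_j^2$. The matrix $\Theta_x$ does not depend on the basis, and it generalizes the slack sensitivity of [CDWY17].

**Lemma 3.** *For every interior $x$, we have $\|\Sigma_x\|\le b_*$. If $\beta>0$ and $\theta$ satisfies (2), then $\|\Theta_x\|\le\theta$ and $\|\hat v\|\le\sqrt\theta\,\|v\|_x$ for all $v$.*

The next two lemmas describe the factors of the hard instance.

**Lemma 4.** *Let $\beta\le d$, and let $u$ be uniform in the curved factor. There are a number $Z(u)\ge1$ and a subspace $T(u)\subseteq\mathbb R^d$ of dimension at least $d/4$ such that:*

*(a) $s\le Z\bar s$, and $\mathbb P(Z>r)\le5r^{-1/4}$ for all $r\ge1$;*

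*(b) $\|v\|_u^2\le42\bar\beta qZ^4|v|^2$ for all $v\in T$;*

*(c) the quantity $\kappa(u)=\sup_{v\ne0}(2u^\top v/s)^2/\|v\|_u^2$ satisfies $\mathbb E\kappa^2\le C/\sigma^2$.*

**Lemma 5.** *Let $w$ be uniform in the slow factor, and let $\nu(w)=\sup_{v\neq0}v_0^2/\|v\|_w^2$. Then $\mathbb E\nu\le C/(\bar\beta m)$.*

The last lemma provides the hypothesis of Lemma 1.

**Lemma 6.** *Under the assumptions of Theorem 2, let $\mathcal T$ be the Vaidya kernel without the lazy step. There is a universal $\rho>0$ such that $\|x-y\|_x\le\eta/100$ implies $\|\mathcal T_x-\mathcal T_y\|_{\rm TV}\le1-\rho$.*

### 4.3 Spectrahedra vs polytopes

We explain informally where the block size enters. Let $f$ be the sum of the logarithmic barriers of the $N$ balls. At a typical point, a proposal of scale $\eta$ changes $f$ by a centered linear term of size $\eta\sqrt{N/\sigma}$. Curvature adds a positive term of size $\eta^2Nd/\sigma$, because all $d$ directions of each ball contribute to it.

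In a reversible chain, $f$ decreases as often as it increases. So the linear term must be able to cancel the curvature term, which requires $\eta^2\lesssim\sigma/(Nd^2)$. For $\beta=n/m$, this reads $\eta^2\lesssim(dmn)^{-1/2}$. It is smaller by a factor $\sqrt d$ than the variance used for polytopes.

### 4.4 Proof of Theorem 1

We may assume $\beta\le d$. Indeed, the instance is the same for all $\beta\ge d$, and Lemma 3 gives $\|\Sigma_x\|\le d+1\le2d$ on it. So for $\beta>d$, a $(\beta,L)$-line walk is a $(d,3L)$-line walk.

Write $x=(u^{(1)},\dots,u^{(N)},w)$, and let $s_\ell,Z_\ell,T_\ell,\kappa_\ell$ refer to $u^{(\ell)}$. We apply Lemma 2 with
$$g(x)=w_0,\qquad f(x)=-\sum_{\ell=1}^N\log s_\ell.$$

**Step (A): eliminating the step length.** Let $x'=x+\eta\zeta$ be an interior point. Write $\zeta^{(\ell)}$ and $\zeta_0$ for the components of $\zeta$ along $u^{(\ell)}$ and $w_0$. The inequality $-\log r\ge1-r$ gives
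$$f(x')-f(x)\ge\eta\,\nabla f(x)^\top\zeta+\eta^2\Psi,\qquad\Psi:=\sum_\ell\frac{|\zeta^{(\ell)}|^2}{s_\ell}.$$
Hence $f(x')\le f(x)$ forces $|\eta|\le|\nabla f(x)^\top\zeta|/\Psi$. Consequently,
$$\mathcal E\le\mathbb E\big[\zeta_0^2\,(\nabla f^\top\zeta)^2\,\Psi^{-2}\big].$$
Given $x$, the variables $\zeta_0$ and $\nabla f^\top\zeta$ are centered Gaussians with variances at most $L\nu$ and $L\sum_\ell\kappa_\ell$. Hölder's inequality with exponents $4,4,2$, applied conditionally on $x$, yields
$$\mathcal E\le CL^2\,\mathbb E\Big[\nu\sum_\ell\kappa_\ell\;\mathbb E[\Psi^{-4}\mid x]^{1/2}\Big].\tag{6}$$

**Step (B): the curvature term.** Let $Z_*$ be the median of $Z_1,\dots,Z_N$. Let $T_*$ be the direct sum of those $T_\ell$ with $Z_\ell\le Z_*$. Its dimension $j$ is at least $Nd/8\ge25$. For nonzero $v\in T_*$, the Cauchy–Schwarz inequality and Lemma 4(b) give
$$v^\top\Lambda_xv\ge v^\top V_x^{-1}v\ge\frac{|v|^4}{\|v\|_x^2}\ge\frac{|v|^2}{42\bar\beta qZ_*^4}.$$
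Also, $\Psi$ is at least the squared length of the projection of $\zeta$ onto $T_*$, divided by $Z_*\bar s$. By (3), given $x$, the variable $\Psi$ therefore stochastically dominates $\chi_j^2/(42\sigma Z_*^5)$. Since $\mathbb E(\chi_j^2)^{-4}\le(j-8)^{-4}$, we obtain
$$\mathbb E[\Psi^{-4}\mid x]^{1/2}\le\frac{C\sigma^2Z_*^{10}}{(Nd)^2}.\tag{7}$$

**Step (C): averaging over $x$.** The factors are independent under $\Pi$. If $Z_*>r$, then at least $N/2$ of the $Z_\ell$ exceed $r$. For $r\ge20^4$, Lemma 4(a) and a union bound give
$$\mathbb P(Z_*>r)\le2^N(5r^{-1/4})^{N/2}\le(20^4/r)^{25}.$$
Thus $\mathbb EZ_*^{20}\le C$, and Lemma 4(c) gives $\mathbb E[\kappa_\ell Z_*^{10}]\le C/\sigma$. Combining (6), (7) and Lemma 5, and using $\sigma^2=d\bar\beta$, we find
$$\mathcal E\le CL^2\cdot\frac1{\bar\beta m}\cdot\frac N\sigma\cdot\frac{\sigma^2}{(Nd)^2}=\frac{CL^2}{m\,Nd\,\sigma}\le\frac{CL^2}{mn\sqrt{d\bar\beta}}.$$
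Finally, $d\ge cb_*$ and $\bar\beta\ge c\min\{\beta+n/m,b_*\}$. The latter also holds for the original $\beta$ when $\beta>d$. Lemma 2 completes the proof. □

### 4.5 Proof of Theorem 2

Let $v=y-x$. The point $x+tv$ lies in $\mathcal K$ exactly when $I+t\hat v\succeq0$. So the endpoint of the chord nearer to $x$ has $|t|=1/\|\hat v\|$. Since $\operatorname{tr}(\Sigma_x+\beta I)=n+\beta m$, it follows that
$$d_{\mathcal K}(x,y)\ge\max\Big\{\frac{|v|}{|e-x|},\frac{|v|}{|e'-x|}\Big\}=\|\hat v\|\ge\frac{\|v\|_x}{\sqrt{n+\beta m}}.$$
By Lemma 6, we can apply Lemma 1 with
$$\Delta^2=\frac{\eta^2}{10^4(n+\beta m)}=\frac{10^{-8}}{n\theta(n+\beta m)}.$$
Here $\Delta<1$, because $n=\operatorname{tr}((\Sigma_x+\beta I)\Theta_x)\le\theta(n+\beta m)$. □

### 4.6 Proof of Lemma 2

Reversibility gives $\mathbb E(g(X')-g(X))^2\le2\mathcal E$. The transition operator is self-adjoint, and $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$. So the stationary chain satisfies
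$$\mathbb E(g(X_k)-g(X_0))^2\le2k\mathcal E,$$
which is the Markov type inequality for the real line [Bal92]. Since $\Pi(g\ge1/2)=1/4$, the start is $4$-warm, and
$$\mu_0\mathcal Q^k(g\le0)\le4\,\mathbb P_\Pi\big(|g(X_k)-g(X_0)|\ge1/2\big)\le32k\mathcal E.$$
As $\Pi(g\le0)=1/2$, a total variation distance of at most $1/4$ requires $32k\mathcal E\ge1/4$. □

### 4.7 Proof of Lemma 3

Use the frame $S_x^{-1/2}$, so that $\Sigma_x$, $\Theta_x$ and $W=\Sigma_x+\beta I$ are block diagonal. Let $z$ be a unit vector supported on one block. Let $G_z$ be the matrix of the quadratic form $v\mapsto|\hat vz|^2$. It has rank at most $b_*$, and
$$z^\top\Sigma_xz=\operatorname{tr}\big((\nabla^2F_x)^{-1}G_z\big),\qquad z^\top\Theta_xz=\operatorname{tr}(V_x^{-1}G_z).$$
From $G_z\preceq\nabla^2F_x$ we get $\|\Sigma_x\|\le b_*$. From $V_x\succeq\beta\nabla^2F_x$ we get $\Theta_x\preceq\Sigma_x/\beta\preceq W/\beta$.

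Next, $zz^\top\preceq(z^\top W^{-1}z)W$ implies $G_z\preceq(z^\top W^{-1}z)V_x$. The rank bound then gives $\Theta_x\preceq b_*W^{-1}$. Therefore
$$\|\Theta_x\|\le\|\Theta_x^{1/2}W^{-1/2}\|\,\|W^{1/2}\Theta_x^{1/2}\|\le\sqrt{b_*/\beta}.$$
Together these bounds show $\|\Theta_x\|\le\theta$. Extending $v/\|v\|_x$ to an orthonormal basis gives $\hat v^2\preceq\|v\|_x^2\Theta_x$, which proves the last claim. □

### 4.8 Proof of Lemma 4

The logarithmic barrier of the curved factor has Hessian $G=qD+\Xi$, where
$$D=\operatorname{diag}\big((1-u_i)^{-2}+(1+u_i)^{-2}\big)\succeq2I,\qquad\Xi=\frac2sI+\frac4{s^2}uu^\top.$$
Let $D_*$ be the median of the $D_{ii}$. Put $\lambda=s/\bar s$ and $Z=\max\{\lambda,1/\lambda,D_*\}$. If $d=1$, let $T=\mathbb R$. If $d\ge20$, let $T$ consist of the vectors orthogonal to $u$ and supported on $\{i:D_{ii}\le D_*\}$. In both cases $\dim T\ge d/4$.

**Part (a):** The set $\{(u,\tau):u\in[-1,1]^d,\ |u|^2\le\tau\}$ is convex, so $\varphi$ is log-concave by Prékopa's theorem. Thus
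$$r\mapsto\mathbb P(\lambda\ge r)=\varphi(\tau-r\bar s)/\varphi(\tau)$$
is log-concave on $[0,\infty)$. It equals $1$ at $0$ and $1/2$ at $1$. For $r\ge1$, it follows that
$$\mathbb P(\lambda>r)\le2^{-r},\qquad\mathbb P(1/\lambda>r)\le1-2^{-1/r}\le1/r.\tag{8}$$

Under the uniform law on the whole cube, the $D_{ii}$ are independent and $\mathbb P(D_{ii}>r)\le\sqrt{2/r}$. A union bound over subsets of the coordinates gives
$$\mathbb P(D_*>r)\le(32/r)^{d/4}.\tag{9}$$
The event $\{D_*>r\}$ is increasing in the independent variables $|u_i|$, while $\{|u|^2\le\tau\}$ is decreasing. By Harris's inequality [Har60], they are negatively correlated. So (9) also holds on the curved factor. Bounds (8) and (9) prove part (a).

**Part (b):** Shrinking the factor by $\sqrt{1-\bar s/\tau}$ shows that $\varphi(\tau-\bar s)\ge(1-\bar s/\tau)^{d/2}\varphi(\tau)$. By (4) and Bernoulli's inequality, $1-d\bar s/\tau\le1/4$. Hence $|u|^2\le\tau\le\frac43d\bar s$. For both choices of $T$, we conclude that
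$$v^\top Dv\le Z|v|^2,\qquad v^\top\Xi v\le8Z^2|v|^2/\bar s\qquad(v\in T).$$

Each cube constraint appears $q$ times, so its leverage score is at most $1/q$. The block of $\Sigma_u$ belonging to the ball has trace
$$\operatorname{tr}(G^{-1}\Xi)\le\frac{\operatorname{tr}\Xi}{2q}\le\frac d{q\bar s}\Big(Z+\frac83Z^2\Big)\le4\sigma Z^2.$$
Therefore, for $v\in T$,
$$\|v\|_u^2\le(1+\beta q)\,v^\top Dv+(4\sigma Z^2+\beta)\,v^\top\Xi v\le\Big(2\bar\beta qZ+\frac{40\sigma Z^4}{\bar s}\Big)|v|^2.$$
Since $\sigma/\bar s=\bar\beta q$, part (b) follows.

**Part (c):** On the block (5), use the frame $\begin{pmatrix}s^{-1/2}&-s^{-1/2}u^\top\\0&I\end{pmatrix}$. The corresponding block of $\hat v$ is
$$\begin{pmatrix}\alpha&v^\top/\sqrt s\\v/\sqrt s&0\end{pmatrix},\qquad\alpha=-\frac{2u^\top v}s.$$

Suppose that $d\ge20$, and let $e_1,\dots,e_d$ be orthonormal for $G$. Within the ball block, the upper right part of $\hat v\hat e_j$ is $\alpha e_j^\top/\sqrt s$. Hence
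$$\|v\|_u^2\ge\sum_j\|\hat v\hat e_j\|_F^2\ge\alpha^2\operatorname{tr}(G^{-1})/s.$$
On $T$ we have $v^\top Gv\le(qD_*+2/s)|v|^2$. So $G$ has at least $d/4$ eigenvalues that are at most $qD_*+2/s$. Thus
$$\kappa\le\frac s{\operatorname{tr}G^{-1}}\le\frac4d(qD_*s+2)\le\frac{4D_*\lambda+8}\sigma.$$
By (8) and (9), both $\lambda$ and $D_*$ have universally bounded fourth moments. This proves the claim for $d\ge20$.

Suppose that $d=1$, and put $X=\operatorname{tr}\hat v^2$. Then $\Sigma_u=\hat v^2/X$. The LMI of the factor has order at most $4q$, so $\operatorname{tr}\hat v^4\ge\max\{\alpha^4,X^2/(4q)\}$. Therefore
$$\|v\|_u^2=\frac{\operatorname{tr}\hat v^4}X+\beta X\ge\frac{\alpha^4}{2X}+\frac{\bar\beta X}8\ge\frac{\sigma\alpha^2}2,$$
and $\kappa\le2/\sigma$. □

### 4.9 Proof of Lemma 5

Let $G$ be the Hessian of the logarithmic barrier of the slow factor, and put $\epsilon_i=1-|w_i|$. The four constraints $\pm w_i\pm w_0\le3$ have slacks in $[1,5]$. Hence $G_{ii}\le2\epsilon_i^{-2}+4\le6\epsilon_i^{-2}$ for $i\ge1$.

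The normal $a$ of any of these four constraints satisfies $a^\top G^{-1}a\ge1/G_{ii}$. So its leverage score is at least $\epsilon_i^2/150$. The four values of $(a^\top v)^2$ sum to $4v_i^2+4v_0^2$. There are also at least $m/4$ constraints on $w_0$ alone, each with slack at most $2$. Thus
$$\|v\|_w^2\ge c\Big(\sum_{i=1}^{n'}\epsilon_i^2+\beta m\Big)v_0^2.$$
The $\epsilon_i$ are independent and uniform on $[0,1]$. By the AM–GM inequality,
$$\mathbb E\Big(\sum_i\epsilon_i^2\Big)^{-1}\le\frac1{n'}\,\mathbb E\prod_i\epsilon_i^{-2/n'}=\frac{(1-2/n')^{-n'}}{n'}\le\frac Cn.$$
So $\mathbb E\nu\le C/\max\{n,\beta m\}\le C/(\bar\beta m)$, where we used $m/q\le4n$. □

### 4.10 Proof of Lemma 6

We use two further lemmas, both under the assumptions of Theorem 2. They are proved in Appendices A and B.

**Lemma 7.** *The derivative of $V_x$ in direction $h$ satisfies*
$$|u^\top DV_x[h]\,v|\le4\sqrt\theta\,\|h\|_x\|u\|_x\|v\|_x.$$
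*If $\epsilon:=\sqrt\theta\|h\|_x\le1/4$, then $x+h\in\operatorname{int}\mathcal K$ and $e^{-8\epsilon}V_x\preceq V_{x+h}\preceq e^{8\epsilon}V_x$.*

**Lemma 8.** *There is a universal $C_1>0$ such that, for every interior $x$, the set*
$$\mathcal S_x=\{z\in\operatorname{int}\mathcal K:p_z(x)\ge e^{-C_1}p_x(z)\}$$
*satisfies $\mathcal P_x(\mathcal S_x)\ge0.49$.*

Lemma 8 controls fewer than half of the proposals, so it does not force $\mathcal S_x$ and $\mathcal S_y$ to meet. We show instead that one of these sets serves both starting points.

Put $u=y-x$. By Lemma 7, the eigenvalues $\lambda_i$ of $V_x^{-1}V_y$ satisfy $|\log\lambda_i|\le8\cdot10^{-4}/\sqrt n$. Hence
$$2\,\mathrm{KL}(\mathcal P_x\|\mathcal P_y)=\sum_i(\lambda_i-1-\log\lambda_i)+\|u\|_y^2/\eta^2\le2\cdot10^{-4}.$$
Pinsker's inequality gives $\|\mathcal P_x-\mathcal P_y\|_{\rm TV}\le0.01$.

The ellipsoid $\mathcal B=\{z:\sqrt\theta\|z-x\|_x\le1/4\}$ has $\mathcal P_x(\mathcal B)\ge0.998$ by Markov's inequality. On $\mathcal B$, define
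$$\phi(z)=\log\frac{p_z(y)}{p_z(x)}=\eta^{-2}\,u^\top V_z\Big(z-x-\frac u2\Big).$$
By Lemma 7, for $z\in\mathcal B$,
$$|D\phi(z)[v]|\le C\eta^{-2}\|u\|_x\|v\|_x\big(1+\sqrt\theta\,\|z-x-u/2\|_x\big)\le C\|v\|_x/\eta.$$
So $\phi$ is a $C$-Lipschitz function of $V_x^{1/2}(z-x)/\eta$, which is standard Gaussian under $\mathcal P_x$. Extend it to $\mathbb R^n$ with the same Lipschitz constant. The Gaussian Poincaré inequality and Chebyshev's inequality give a number $\phi_0$ and a universal $C_2$ such that
$$\mathcal G=\{z\in\mathcal B:|\phi(z)-\phi_0|\le C_2\}$$
has $\mathcal P_x(\mathcal G)\ge0.99$. It follows that $\mathcal P_y(\mathcal G)\ge0.98$.

If $\phi_0\ge0$, take $\mathcal S=\mathcal G\cap\mathcal S_x$, on which $p_z(y)\ge e^{-C_2}p_z(x)$. If $\phi_0<0$, take $\mathcal S=\mathcal G\cap\mathcal S_y$, on which $p_z(x)\ge e^{-C_2}p_z(y)$. In either case, every $z\in\mathcal S$ satisfies
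$$\min\{p_x(z),p_z(x),p_y(z),p_z(y)\}\ge e^{-C_1-C_2}\min\{p_x(z),p_y(z)\}.$$
The left side is a density dominated by both $\mathcal T_x$ and $\mathcal T_y$. Its integral over $\mathcal S$ is at least $\rho:=e^{-C_1-C_2}(0.49-0.02-0.01)$. □

## 5 Discussion

For $n\ge400$ and $m\ge28n$, the worst-case mixing time of the Vaidya walk is now known up to constants for every block size. In this range, a better worst-case bound requires a change to the law of the directions, to straight-line moves, or to reversibility.

Three limits of the result should be noted. First, Theorem 2 holds for all $m$, but we prove no matching lower bound for $m<28n$. Second, the hard instance depends on $\beta$, so we have not ruled out a gain from choosing $\beta$ after seeing the instance. Third, the instance uses redundant constraints, and the lower bound concerns the metrics (1). It does not apply to other weights, such as those of the matrix Lee–Sidford barrier [SZ26b].

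## A Calculus along a line and proof of Lemma 7

Fix $x$, a frame $R$ at $x$, and a direction $h$. At interior points $x_t=x+th$, use the frame $(I+t\hat h)^{-1/2}R$. Let $H=H(t)$ and $U=U(t)$ be the matrices of $h$ and of a fixed vector $v$ in this frame.

Let $\mathcal L$ and $\mathcal R$ denote left and right multiplication by $H$. They are commuting self-adjoint operators on $\mathbb R^{m\times m}$. Put $\mathcal D=(\mathcal L+\mathcal R)/2$ and $\mathcal D_2=(\mathcal L^2+\mathcal R^2)/2$. Differentiating the frame gives
$$\dot U=-\mathcal DU,\qquad\dot H=-H^2,\qquad\dot{\mathcal D}=-\mathcal D_2.\tag{10}$$

View a smooth orthonormal basis $E_1(t),\dots,E_n(t)$ as an isometry $E:\mathbb R^n\to\mathbb R^{m\times m}$. By (10), $\dot E=-\mathcal DE+EP$ for some $n\times n$ matrix $P$. Differentiating $E^*E=I$ shows that the symmetric part of $P$ is $E^*\mathcal DE$. A time-dependent rotation of the basis removes the skew part. We may therefore assume that
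$$P=E^*\mathcal DE,\qquad\dot E=-\mathcal DE+EP=-(I-EE^*)\mathcal DE.\tag{11}$$

Let $Y$ be the block row $[E_1,\dots,E_n,\sqrt\beta I]$. Then $YY^\top=\Sigma+\beta I$ and $\|v\|_{x_t}=\|UY\|_F$. Put $a=\|h\|_{x_t}$. The $E_j$ are symmetric, so $\|\mathcal LE\|_F=\|\mathcal RE\|_F\le a$. With (11) and Lemma 3, this gives
$$\|\dot Y\|_F=\|\dot E\|_F\le a,\qquad\|P\|_F\le a,\qquad\|H\|\le\sqrt\theta\,a.\tag{12}$$

*Proof of Lemma 7.* We have
$$\frac d{dt}(UY)=-\tfrac12HUY-\tfrac12UHY+U\dot Y.\tag{13}$$
By (12) and Lemma 3, the Frobenius norm of (13) is at most $2\sqrt\theta\,a\|v\|_{x_t}$. The first claim follows from the product rule.

If $\epsilon\le1/4$, then $\|\hat h\|\le1/4$, so $x_t$ is interior for $|t|\le1$. Taking $v=h$ gives $|\dot a|\le2\sqrt\theta a^2$, and hence
$$a(t)\le2a(0)\qquad(|t|\le1).\tag{14}$$
Thus $|\frac d{dt}\log\|v\|_{x_t}^2|\le8\epsilon$, and integration finishes the proof. □

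## B Proof of Lemma 8

We keep the notation of Appendix A. At the point $x_t$, define
$$\omega=\|H^2Y\|_F^2,\quad\gamma^2=\sum_j\|HB_jY\|_F^2,\quad\psi=\|H\Theta Y\|_F,\quad\Gamma=\theta a^2+\gamma^2+\psi^2/\theta.$$
If all matrices commuted, $\Gamma$ would be at most $3\theta a^2$. In general, $\gamma$ and $\psi$ have to be tracked separately.

**Lemma 9.** *At every interior point of the line:*

*(a) $\big|\frac{d^2}{dt^2}a^2\big|\le C\omega$ and $|\dot\omega|\le C\sqrt\theta\,a\,\omega$;*

*(b) $\big|\frac{d^2}{dt^2}\log\det V_{x_t}\big|\le C\Gamma$ and $|\dot\Gamma|\le C\sqrt\theta\,a\,\Gamma$.*

We first deduce Lemma 8. Let $h\sim\mathcal N(0,\eta^2V_x^{-1})$. At $t=0$ we have $H=\eta\sum_j\xi_jB_j$, with independent standard Gaussians $\xi_j$. Hence $\mathbb EH^2=\eta^2\Theta\preceq\eta^2\theta I$. Also, $\sum_j\|B_jY\|_F^2=n$ and $\|\Theta Y\|_F^2\le\theta n$. Therefore
$$\mathbb E\Gamma(0)\le3\eta^2\theta n=3\cdot10^{-4}.$$
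The formula for Gaussian fourth moments and the Cauchy–Schwarz inequality give
$$\mathbb E\omega(0)=\eta^4\Big(\|\Theta Y\|_F^2+\sum_{j,k}\|B_kB_jY\|_F^2+\sum_{j,k}\langle B_kB_jY,B_jB_kY\rangle\Big)\le3\eta^4\theta n=3\cdot10^{-4}\eta^2.$$
So the event $\{\Gamma(0)\le1/16,\ \omega(0)\le\eta^2\}$ has probability at least $0.99$. It is invariant under $h\mapsto-h$.

On this event, $x_t$ is interior and $\sqrt\theta a\le1/2$ for $|t|\le1$, by (14). Lemma 9 and Grönwall's inequality then give $\Gamma\le C$ and $\omega\le C\eta^2$ on this interval. Consider
$$\Phi(t)=\tfrac12\big(\log\det V_{x_t}-\log\det V_x\big)-\frac{a(t)^2-a(0)^2}{2\eta^2}.$$
We have $\Phi(0)=0$ and $|\ddot\Phi|\le C$. Thus $\max\{\Phi(1),\Phi(-1)\}\ge-C_1$ for a universal $C_1$.

Now $\Phi(\pm1)$ equals $\log(p_z(x)/p_x(z))$ at $z=x\pm h$. So on the event above, at least one of $x\pm h$ lies in $\mathcal S_x$. By symmetry, $\mathcal P_x(\mathcal S_x)\ge0.99/2$. □

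### B.1 Proof of Lemma 9(a)

Let $P_{ij}=E^*\mathcal L^i\mathcal R^jE$, and call $i+j$ its degree. Then
$$a^2=\operatorname{tr}P_{20}+\beta\operatorname{tr}H^2,\qquad\omega=\operatorname{tr}P_{40}+\beta\operatorname{tr}H^4.$$
By (10) and (11), $P=(P_{10}+P_{01})/2$ and
$$\dot P_{ij}=PP_{ij}+P_{ij}P-(i+1)P_{i+1,j}-(j+1)P_{i,j+1}.$$
So the second derivative of $\operatorname{tr}P_{20}$ is a universal linear combination of traces of products of total degree $4$. The first derivative of $\operatorname{tr}P_{40}$ has the same form, with total degree $5$.

Consider a product of total degree $\ell$, and a factor $P_{ij}$ of degree $k\ge1$. Jensen's inequality, applied in an eigenbasis of $P_{ij}$, and then Young's inequality give
$$\operatorname{tr}|P_{ij}|^{\ell/k}\le\operatorname{tr}E^*|\mathcal L^i\mathcal R^j|^{\ell/k}E\le\operatorname{tr}E^*\Big(\frac ik|\mathcal L|^\ell+\frac jk|\mathcal R|^\ell\Big)E=\operatorname{tr}(\Sigma|H|^\ell).$$
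By Hölder's inequality for Schatten norms, the trace of the product is at most $\operatorname{tr}(\Sigma|H|^\ell)$ in absolute value.

The terms containing $\beta$ contribute $6\beta\operatorname{tr}H^4$ and $-4\beta\operatorname{tr}H^5$, respectively. Both claims follow, since $|H|^5\preceq\sqrt\theta\,aH^4$. □

### B.2 Proof of Lemma 9(b)

Fix a time $t_0$ and vectors $v_1,\dots,v_n$ that are orthonormal for $\|\cdot\|_{x_{t_0}}$. Keep these vectors fixed, and let $B_j(t)$ be their matrices in the moving frame. Put $J_j=B_jY$ and $G_{jk}=\langle J_j,J_k\rangle$. Then $G(t_0)=I$, and $\log\det G$ differs from $\log\det V_{x_t}$ by a constant.

All estimates below are at $t_0$. Since $\|\Theta\|\le\theta$, any matrices $X,X_j$ satisfy
$$\sum_j\|B_jX\|_F^2\le\theta\|X\|_F^2,\qquad\Big\|\sum_jB_jX_j\Big\|_F^2\le\theta\sum_j\|X_j\|_F^2.\tag{15}$$
By (12), (13) and (15),
$$\Big(\sum_j\|\dot J_j\|_F^2\Big)^{1/2}\le\tfrac12\gamma+\tfrac32\sqrt\theta a\le2\sqrt\Gamma,\qquad\|\dot G\|_F\le4\sqrt\Gamma.\tag{16}$$
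The second bound uses Bessel's inequality for the orthonormal family $(J_j)$.

**The second derivative.** We have
$$\frac{d^2}{dt^2}\log\det G=2\sum_j\|\dot J_j\|_F^2-\|\dot G\|_F^2+2\sum_j\langle J_j,\ \ddot B_jY+2\dot B_j\dot Y+B_j\ddot Y\rangle.$$
The first two terms are $\mathcal O(\Gamma)$ by (16). We treat the three parts of the last sum in turn.

By (10), $\ddot B_j=\frac34(H^2B_j+B_jH^2)+\frac12HB_jH$. Hence
$$\sum_j\langle J_j,\ddot B_jY\rangle=\tfrac34\gamma^2+\tfrac34\langle H\Theta Y,HY\rangle+\tfrac12\sum_j\langle HB_jY,B_jHY\rangle.$$
This is at most $\gamma^2+\psi a+\gamma\sqrt\theta a$ in absolute value. Similarly,
$$\sum_j\langle J_j,2\dot B_j\dot Y\rangle=-\sum_j\langle HB_jY,B_j\dot Y\rangle-\langle H\Theta Y,\dot Y\rangle$$
is at most $\gamma\sqrt\theta a+\psi a$ in absolute value.

The third part equals $\langle\Theta E,\ddot E\rangle$, where $\Theta E$ is the map with columns $\Theta E_j$. Differentiating (11) gives
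$$\ddot E=\mathcal D_2E-\mathcal D\dot E+\dot EP+E\dot P,\qquad\dot P=\dot E^*\mathcal DE+E^*\mathcal D\dot E-E^*\mathcal D_2E.$$
By (12), the trace norm of $\dot P$ is at most $3a^2$. We also have
$$\|\mathcal L(\Theta E)\|_F\le\psi,\qquad\|\mathcal R(\Theta E)\|_F\le\theta a,\qquad\|\Theta E\|\le\theta.$$
So the four terms of $\ddot E$ contribute at most $\frac12(\psi+\theta a)a$, $\frac12(\psi+\theta a)a$, $\theta a^2$ and $3\theta a^2$ in absolute value.

Each of $\gamma^2$, $\theta a^2$, $\psi a$ and $\gamma\sqrt\theta a$ is at most $\Gamma$. This proves the first claim.

**The growth of $\Gamma$.** For $t$ near $t_0$,
$$\gamma^2=\sum_{j,k}(G^{-1})_{jk}\langle HJ_j,HJ_k\rangle,\qquad\Theta Y=\sum_{j,k}(G^{-1})_{jk}B_jJ_k.$$
Lemma 7 gives $\|\dot G\|\le4\sqrt\theta a$. Using (12) and (16), we obtain
$$\Big|\frac d{dt}\gamma^2\Big|\le\|\dot G\|\gamma^2+2\|H\|\gamma^2+4\|H\|\gamma\sqrt\Gamma\le C\sqrt\theta\,a\,\Gamma.$$
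Next,
$$\frac d{dt}(\Theta Y)=-\tfrac12H\Theta Y+\sum_jB_j\Big(\dot J_j-\tfrac12HJ_j-\sum_k\dot G_{jk}J_k\Big).$$
By (15) and (16), this has Frobenius norm at most $7\sqrt{\theta\Gamma}$. Therefore
$$\frac1\theta\Big|\frac d{dt}\psi^2\Big|\le\frac{2\psi\|H\|}\theta\big(\psi+7\sqrt{\theta\Gamma}\big)\le16\sqrt\theta\,a\,\Gamma.$$
Finally, $|\frac d{dt}\theta a^2|\le4\sqrt\theta a\cdot\theta a^2$ by Lemma 7. Adding the three bounds proves the second claim. □
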